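# Fixed-Point Corrections without a Lipschitz Constant: Factorial Decay and Saturation in Exact-Score Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many fixed point corrections are useful in an implicit reverse-diffusion sampler when nothing is assumed about the data. We consider variance-exploding dynamics in $\mathbb R^d$ with exact scores, exact initialization, and $N$ steps of variance ratio $1+\lambda\le 1.1$. The solver gap is a truncated Wasserstein distance between the trajectory laws of the implicit chain and of the chain with $M$ corrections per step. For every data law, we bound this gap by $4\sqrt N\,[\lambda(D+4M+2)]^{M+1/2}$, where $D$ is linear in $d$ up to logarithms. We then determine the worst case on the exponential scale. For a fixed noise range, put $J=\min\{M,1/(2\lambda)\}$. If $d\log N=o(J)$ and $\log M=o(N)$, the worst-case gap is $[(2+o(1))\lambda J/e]^J$. It therefore behaves like $M!(2\lambda)^M$ up to $M=1/(2\lambda)$ and then saturates at $e^{-(1+o(1))/(2\lambda)}$. The saturation level is also sharp for the output laws alone. The main tool is a weighted $L^2$ inequality for the implicit step.

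**Keywords:** reverse-time diffusion; implicit Euler–Maruyama scheme; fixed point correction; distribution-free error estimate; optimal truncation

## 1. Introduction

Score-based samplers integrate a reverse-time stochastic differential equation [1,2]. An implicit discretization requires a nonlinear solve at each step. Alagöz [3] replaces this solve by $M$ Picard corrections of the explicit step. If the drift is globally $L$-Lipschitz and $hL\le q_0<1$, then, under further regularity and moment assumptions, the output is within $C(hL)^M$ of the implicit output in $W_2$.

Global contraction can fail even for simple exact scores. Consider the eight-component mixture of [3, Section 6.1]. At the last noise level, the score Jacobian at the origin is $(2/0.08-1)I/0.08=300I$. The last Picard map therefore has Lipschitz constant at least $900/N$, which exceeds $5$ on all three grids used there. The corrections nevertheless help. This suggests a question: *what replaces $(hL)^M$ when the data law is arbitrary, and does every further correction still pay?*

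We answer this question for exact scores and exact initialization on a geometric variance grid with ratio $1+\lambda\le1.1$. The answer has a simple explanation. In the worst case, the sampler meets normalized curvature $k$ with probability about $e^{-k/2}$. At such a point, the corrections leave an error of about $\min\{1,\lambda k\}^M$. The product is largest at $k=\min\{2M,1/\lambda\}$.

The closest analyses address different questions. Fang et al. [4] study exact proximal steps for log-densities with Lipschitz gradient and Hessian. Verbii [5] treats Picard iteration for DDIM inversion, where the score enters with the opposite sign, and proves contraction under a bound on the posterior covariance. Chen et al. [6] and Gao and Jiao [7] obtain distribution-free, high-probability regularity of the score under the exact marginals and, in [7], along exact reverse trajectories. Those estimates do not supply the probability needed here, which is taken under the law of the *discrete sampler*. A total variation bound polynomial in $\lambda$ cannot transfer an estimate of size $e^{-1/(2\lambda)}$.

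In the setting just described, our contributions are the following.

- We prove a weighted $L^2$ inequality for the implicit step, restricted to its locally contractive inputs (Theorem 1).
- We deduce a curvature tail bound under the implicit chain's own law, with exponent $k/2$ throughout the range $1\le k<1/\lambda$ (Theorem 2).
- We bound the truncated Wasserstein gap between the two trajectory laws, with no smoothness, support, or moment assumption on the data (Theorem 3).
- We give lower bounds for two-point data. For a fixed noise range and under the growth conditions in the abstract, they match the upper bound on the exponential scale and locate saturation at $M=1/(2\lambda)$ (Theorem 4).

Several ingredients come from earlier work. Posterior exponential moments and extremal two-point laws also appear in [7]. Lemma 3 is the classical integral maximum principle for the heat equation [8,9], and the Hopf–Lax semigroup is used for proximal methods in [10]. The final rate resembles optimal truncation of an asymptotic series [11]. The new step in the upper bound is a cancellation between the Hopf–Lax weight and the Jacobian determinant of the implicit equation.

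## 2. Reverse-Time Dynamics and Posterior Identities

Let $\mu$ be any Borel probability measure on $\mathbb R^d$. The forward process is Brownian motion started from $\mu$, so time equals noise variance. For $v>0$, set
$$
g_v(x)=\int e^{-|x-y|^2/(2v)}\mu(dy),\qquad p_v=(2\pi v)^{-d/2}g_v,\qquad s_v=\nabla\log g_v .
$$
The forward marginal is $p_v$ and the backward drift is $s_v$. The function $g_v$ is smooth, takes values in $(0,1]$, vanishes at infinity, and is nondecreasing in $v$.

Let $\langle\cdot\rangle_{v,x}$ denote expectation when $Y$ has the posterior law $g_v(x)^{-1}e^{-|x-y|^2/(2v)}\mu(dy)$. Put $U=(Y-x)/\sqrt v$ and $S_v(x)=\langle|U|^2\rangle_{v,x}$. Differentiation under the integral gives Tweedie's identities, and the definition gives a formula for changing the variance:
$$
\sqrt v\,s_v=\langle U\rangle,\qquad v\nabla s_v=\operatorname{Cov}(U)-I,\qquad \frac{g_{v'}}{g_v}=\big\langle e^{(1-v/v')|U|^2/2}\big\rangle. \tag{1}
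$$
In particular,
$$
v|s_v|^2\le S_v,\qquad \|v\nabla s_v\|_{\rm op}\le\max\{1,S_v\}. \tag{2}
$$

## 3. Corrected and Implicit Schemes

The following assumption is in force throughout.

**Assumption 1** (Grid, score, and initialization). *The grid is $v_n=(1+\lambda)^nv_0$, with $0<\lambda\le1/10$ and steps $h_n=\lambda v_n$. The samplers take $N\ge1$ steps, use the exact score, and start from $X_N\sim p_{v_N}$.*

Write $\Lambda=v_N/v_0$. For every integer $n$, a subscript $n$ on $g,p,s,S$ stands for $v_n$. The sampler of [3] takes the following form on this grid.

**Algorithm 1** (Sampler with $M$ corrections). Set $X_N^M=X_N$. For $n=N-1,\dots,0$:

1. Draw an independent $\xi_n\sim\mathcal N(0,I)$ and set $A_n=X^M_{n+1}+\sqrt{h_n}\,\xi_n$.
2. Set $Z^{(0)}=A_n+h_ns_{n+1}(X^M_{n+1})$.
3. For $0\le m<M$, set $Z^{(m+1)}=A_n+h_ns_n(Z^{(m)})$.
4. Set $X_n^M=Z^{(M)}$.

An *implicit chain* starts from $X_N^I=X_N$ and satisfies
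$$
A_n=X^I_{n+1}+\sqrt{h_n}\,\xi_n,\qquad X_n^I=A_n+h_ns_n(X_n^I). \tag{3}
$$
A solution always exists, since the coercive function $z\mapsto-\log g_n(z)+|z-A_n|^2/(2h_n)$ has a minimizer. It need not be unique. We put $A_N=X_N$ and allow any choice of solution that is measurable in $(A_N,\dots,A_n)$. All results hold for every such choice.

**Definition 1** (Solver gaps). *The trajectory gap and the output gap are*
$$
\Gamma_M(\mu)=\inf\mathbb E\min\Big\{1,\max_{0\le n\le N}\frac{|X_n^M-X_n^I|}{\sqrt{v_n}}\Big\},\qquad
\Gamma^0_M(\mu)=\inf\mathbb E\min\Big\{1,\frac{|X_0^M-X_0^I|}{\sqrt{v_0}}\Big\},
$$
*where the infima are over all couplings of the two chains.*

Both gaps are unchanged by a common rescaling of the data and the noise, and $\Gamma_M^0\le\Gamma_M$. When $v_0=1$, a lower bound on $\Gamma_M^0$ is also a lower bound on the $W_2$ error and on the pathwise implicit gap of [3].

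## 4. Local Fixed Point Analysis

We replace the global Lipschitz constant by a quantity evaluated at the input of the solve:
$$
K_n(a)=\frac2{1-\lambda}\log\big\langle e^{(1-\lambda)|U|^2/2}\big\rangle_{v_n,a}
=\frac{2}{1-\lambda}\log\frac{g_{v_n/\lambda}(a)}{g_n(a)},\qquad
k_n(a)=\max\Big\{1,\frac{K_n(a)}{(1-4\lambda)^2}\Big\}. \tag{4}
$$
These functions are finite and continuous. Jensen's inequality gives $S_n\le K_n\le k_n$. Applied to (1), it also gives
$$
g_{n-1}\ge e^{-\lambda S_n/2}g_n,\qquad g_{n+1}\le e^{\lambda K_n/2}g_n. \tag{5}
$$

**Lemma 1** (Growth of the posterior radius). *For all $a,w\in\mathbb R^d$,*
$$
S_n(a+\sqrt{v_n}\,w)^{1/2}\le K_n(a)^{1/2}+4|w|.
$$

**Proof.** Let $\nu_w$ be the law of $u=(Y-a)/\sqrt{v_n}$ under the posterior at $a+\sqrt{v_n}w$. Then $\nu_w(du)\propto e^{w\cdot u}\nu_0(du)$. Write $m_w$ for its mean and $V_w=\int|u|^2d\nu_w$. Put $t=(1-\lambda)/2$ and $K=K_n(a)$. By Jensen's inequality and $V_0\le K$,
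$$
\mathrm{KL}(\nu_w\|\nu_0)=w\cdot m_w-\log\int e^{w\cdot u}d\nu_0\le w\cdot(m_w-m_0)\le|w|\big(\sqrt{V_w}+\sqrt K\big).
$$
The Donsker–Varadhan inequality gives $tV_w\le tK+\mathrm{KL}(\nu_w\|\nu_0)$. Hence $\sqrt{V_w}\le\sqrt K+|w|/t$. Finally, $S_n(a+\sqrt{v_n}w)^{1/2}\le\sqrt{V_w}+|w|$ and $1+1/t\le4$. ∎

**Lemma 2** (Invariant ball). *Let $k\ge k_n(a)$, let $B=\{z:|z-a|\le\lambda\sqrt{v_nk}\}$, and let $\Phi(z)=a+h_ns_n(z)$. Then $S_n\le k$ on $B$, and $\Phi$ is a $\lambda k$-Lipschitz map of $B$ into itself. Every fixed point of $\Phi$ in $\mathbb R^d$ lies in $B$. If $\lambda k<1$, the fixed point is unique and globally minimizes $-\log g_n(z)+|z-a|^2/(2h_n)$.*

**Proof.** On $B$, Lemma 1 gives $\sqrt{S_n}\le(1-4\lambda)\sqrt k+4\lambda\sqrt k=\sqrt k$. Invariance and the Lipschitz bound follow from (2). If $a+\sqrt{v_n}w$ is any fixed point, then $|w|\le\lambda(\sqrt{K_n(a)}+4|w|)$, so $|w|\le\lambda\sqrt k$. When $\lambda k<1$, contraction gives uniqueness. A global minimizer exists and is a fixed point, so the two coincide. ∎

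Let $P_t$ denote convolution with $\mathcal N(0,tI)$. All $L^2$ norms below are taken with respect to Lebesgue measure. We include a proof of the next classical estimate in the form we need.

**Lemma 3** (Integral maximum principle [8,9]). *Let $\psi\ge0$ be smooth and tend to infinity at infinity. Put $\psi_t(a)=\min_z\{\psi(z)+|z-a|^2/(2t)\}$. Then, for $q\in L^2$ and $t>0$,*
$$
\|e^{\psi_t}P_tq\|_2\le\|e^\psi q\|_2 .
$$

**Proof.** The function $\varphi=\min\{\psi,j\}$ is bounded and Lipschitz. Its Hopf–Lax evolution is $\varphi_t=\min\{\psi_t,j\}$. This evolution is jointly Lipschitz and satisfies $\partial_t\varphi_t+|\nabla\varphi_t|^2/2=0$ almost everywhere [12, Section 3.3]. For $q\in C_c^\infty$ and $q_t=P_tq$, integration by parts gives, for almost every $t$,
$$
\frac d{dt}\int q_t^2e^{2\varphi_t}=\int\big(q_t\Delta q_t-q_t^2|\nabla\varphi_t|^2\big)e^{2\varphi_t}=-\int|\nabla q_t+q_t\nabla\varphi_t|^2e^{2\varphi_t}\le0 .
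$$
The integrated inequality extends to $q\in L^2$ by density. Let $j\to\infty$ and use monotone convergence. ∎

**Theorem 1** (Energy inequality for the implicit step). *Let $q$ be a subprobability density with $q/g_n\in L^2$, and let $G\subset\{a:\lambda k_n(a)<1\}$ be Borel. The image of $\mathbf 1_GP_{h_n}q$ under the solution map of (3) has a density $q^+$, and*
$$
\Big\|\frac{q^+}{g_{n-1}}\Big\|_2\le e^{\lambda d/2}\Big\|\frac q{g_n}\Big\|_2,\qquad
\Big\|\frac{P_{h_n}q}{g_{n+1}}\Big\|_2\le\Big\|\frac q{g_n}\Big\|_2. \tag{6}
$$

**Proof.** Put $h=h_n$, $\psi=-\log g_n$, and $T(z)=z-hs_n(z)$. By Lemma 2, $T$ maps the open set $T^{-1}\{\lambda k_n<1\}$ bijectively onto $\{\lambda k_n<1\}$, and $\nabla T$ is positive definite there. Thus
$$
q^+(z)=(\mathbf 1_GP_hq)(Tz)\,\det\nabla T(z).
$$
Let $a=Tz\in G$. Apply $x\le e^{x-1}$ to the eigenvalues of $\nabla T(z)$ and use (1):
$$
\det\nabla T(z)\le\exp\big(\lambda d-\lambda S_n(z)+h|s_n(z)|^2\big).
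$$
Here $h|s_n(z)|^2=|z-a|^2/h$. The first inequality in (5) cancels the term containing $S_n$, so
$$
\frac{\det\nabla T(z)}{g_{n-1}(z)^2}\le e^{\lambda d}\,\frac{e^{|z-a|^2/h}}{g_n(z)^2}=e^{\lambda d}e^{2\psi_h(a)} .
$$
The equality holds because $z$ is the global minimizer in Lemma 2. A change of variables now gives
$$
\|q^+/g_{n-1}\|_2^2\le e^{\lambda d}\|e^{\psi_h}P_hq\|_2^2,
$$
and Lemma 3 proves the first estimate.

For the second estimate, note that
$$
\frac{|z-y|^2}{v_n}+\frac{|z-a|^2}{h}\ge\frac{|a-y|^2}{v_{n+1}}
$$
for all $a,y,z$. Exponentiating and integrating in $y$ gives $e^{-\psi_h}\le g_{n+1}$. Apply Lemma 3 again. ∎

**Remark 1.** The factor in (6) does not depend on the curvature, even when $\lambda k_n$ is close to $1$. A fixed loss per step in that region would change the exponent in Theorem 4.

## 5. Global Error Estimates

Define
$$
D=d\Big(\lambda N+\log\frac{400}\lambda\Big)+2\log(N+1)+12 .
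$$
Since $\lambda N\le1.1\log\Lambda$, we have $D=O(d\log(\Lambda/\lambda))$ with an absolute constant.

**Theorem 2** (Curvature along the implicit chain). *For every $\mu$ and every implicit chain, the variable $k_*=\max_{0\le n\le N}k_n(A_n)$ satisfies*
$$
\mathbb P(k_*>k)\le e^{(D-k)/2},\qquad 1\le k<1/\lambda .
$$
*In particular, the probability that the chain ever meets an equation (3) with several solutions is at most $e^{D/2-1/(2\lambda)}$.*

**Proof.** Put $H_n=\{k_n>k\}$ and $w=v_N/\lambda$. On $H_n$ we have $K_n>(1-4\lambda)^2k$. Since $(1-2\lambda)(1-4\lambda)^2k\ge k-10$, equations (4) and (5) give
$$
g_n\le g_{n+1}\le e^{-(1-2\lambda)K_n/2}g_w\le e^{5-k/2}g_w\qquad\text{on }H_n. \tag{7}
$$
Let $E_n$ be the event that $n$ is the largest index with $A_n\in H_n$. Integrating (7) gives $\mathbb P(E_N)\le e^{5-k/2}\lambda^{-d/2}$.

Now fix $n<N$. To make the initial $L^2$ norm finite, partition $\mathbb R^d$ into a grid of cubes $C$ of side $\ell=4\sqrt w$. Outside $H_N$, (5) gives $g_N/g_{N-1}\le e^{1/2}$. Hence
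$$
\big\|\mathbf 1_{C\setminus H_N}\,p_N/g_{N-1}\big\|_2\le e^{1/2}\Big(\frac{\ell}{2\pi v_N}\Big)^{d/2}.
$$
Let $\rho_C$ be the subprobability density of $A_n$ on the event that $X_N\in C$ and $A_j\notin H_j$ for all $j>n$. Apply the first estimate in (6), with $G=H_j^c$, at steps $j=N-1,\dots,n+1$. Then apply the second estimate at step $n$. This gives
$$
\|\rho_C/g_{n+1}\|_2\le e^{1/2+\lambda dN/2}\Big(\frac{\ell}{2\pi v_N}\Big)^{d/2}. \tag{8}
$$

We next control the distance travelled. Write
$$
A_n-X_N=\sum_{j=n+1}^{N-1}(X_j^I-A_j)+\sum_{j=n}^{N-1}\sqrt{h_j}\,\xi_j .
$$
On $E_n$, Lemma 2 bounds the norm of the first sum by $\lambda\sqrt k\sum_{j<N}\sqrt{v_j}\le3\sqrt{kv_N}\le3\sqrt w$. The second sum is centered Gaussian with covariance at most $v_NI$. Its sup norm exceeds $\sqrt w$ with probability at most $2de^{-k/2}$. On $E_n$ and outside this exceptional event, $X_N\in C$ implies that $A_n$ lies in the concentric cube $3C$. By Cauchy–Schwarz and (7),
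$$
\mathbb P(E_n)\le2de^{-k/2}+e^{5-k/2}\sum_C\|\rho_C/g_{n+1}\|_2\,\|g_w\mathbf 1_{3C}\|_2 . \tag{9}
$$
Minkowski's inequality and $1+2\sum_{j\ge0}e^{-8j^2}<4$ give
$$
\sum_C\|g_w\mathbf 1_{3C}\|_2\le3^d\ell^{d/2}\sup_y\sum_C\sup_{x\in C}e^{-|x-y|^2/(2w)}\le12^d\ell^{d/2}.
$$
Insert this and (8) into (9), and use $48/\sqrt{2\pi}<20$:
$$
\mathbb P(E_n)\le e^{6-k/2}\big(20e^{\lambda N/2}/\sqrt\lambda\big)^d .
$$
The same bound holds for $n=N$, and summing over $n$ proves the tail estimate. The last assertion follows from Lemma 2 by letting $k\uparrow1/\lambda$. ∎

**Theorem 3** (Distribution-free solver error). *Under Assumption 1, for every $\mu$ and every $M\ge0$,*
$$
\Gamma_M(\mu)\le4\sqrt N\,\big[\lambda(D+4M+2)\big]^{M+1/2} \tag{10}
$$
*and*
$$
\Gamma_M(\mu)\le Ne^{D/2}\min_{0\le j\le M}j!\,(2\lambda)^j. \tag{11}
$$

**Proof.** Each chain is a function of its own sequence $\mathbf A=(A_N,\dots,A_0)$. Write $X_n^M=F_n^M(\mathbf A)$ and $X_n^I=F^I_n(\mathbf A)$. Both functions depend only on entries with index at least $n$.

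We first evaluate them on the same sequence. Put $k_n^*=\max_{j\ge n}k_j(A_j)$. We claim that $S_n(F_n^M)\le k_n^*$ for all $n$. This holds for $n=N$. If it holds for $n+1$, then (2) places $Z^{(0)}$ in the ball of Lemma 2 with $a=A_n$ and $k=k_n^*$. All iterates remain in that ball, which proves the claim. The ball also contains $F_n^I$. Its diameter and the Lipschitz bound give
$$
\delta_n:=|F_n^M-F_n^I|\le2\sqrt{h_n}\,(\lambda k_n^*)^{M+1/2}. \tag{12}
$$

Let $\mathbb P^M$ and $\mathbb P^I$ be the two laws of $\mathbf A$. Put $Q=\min\{1,\lambda k_*\}$, and take all expectations under $\mathbb P^I$. A maximal coupling, together with (12) and $2\sqrt\lambda\le1$, yields
$$
\Gamma_M\le\mathrm{TV}(\mathbb P^I,\mathbb P^M)+\mathbb EQ^{M+1/2}. \tag{13}
$$
The pair $(A_N,A_{N-1})$ has the same law under both measures. For $1\le n<N$, the conditional laws of $A_{n-1}$ given the past are Gaussian, with covariance $h_{n-1}I$ and means $F_n^I$ and $F_n^M$. Their total variation distance is at most
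$$
\min\big\{1,\delta_n/\sqrt{2\pi h_{n-1}}\big\}\le Q^{M+1/2}.
$$
Coupling these transitions successively and using (13) gives
$$
\Gamma_M\le N\,\mathbb EQ^{M+1/2}. \tag{14}
$$

For a second estimate, let $\mathbb P'$ use the transition mean $F_n^M$ while $\lambda k_n^*<1$, and $F_n^I$ afterwards. The chain rule for relative entropy and (12) give
$$
\mathrm{KL}(\mathbb P^I\|\mathbb P')\le2(1+\lambda)N\,\mathbb EQ^{2M+1}.
$$
The measures $\mathbb P'$ and $\mathbb P^M$ agree on $\{Q<1\}$. Thus $\mathrm{TV}(\mathbb P^I,\mathbb P^M)\le\mathbb P^I(Q=1)+\mathrm{TV}(\mathbb P^I,\mathbb P')$. Pinsker's inequality and (13) now give
$$
\Gamma_M\le4\big(N\,\mathbb EQ^{2M+1}\big)^{1/2}. \tag{15}
$$

By Theorem 2, $Q$ is stochastically dominated by $\lambda(D+2\mathsf E)$, where $\mathsf E$ is a standard exponential variable. For integers $j\ge1$, Minkowski's inequality and direct integration give, respectively,
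$$
\mathbb EQ^j\le\lambda^j(D+2j)^j,\qquad
\mathbb EQ^j\le\frac{\lambda^j}2\int_D^\infty k^je^{(D-k)/2}dk\le e^{D/2}j!\,(2\lambda)^j .
$$
The first bound and (15) prove (10). Since $Q\le1$, the second bound and (14) prove (11); the term $j=0$ is trivial. ∎

**Remark 2.** For fixed $\Lambda$, $d$, and $M$, estimate (10) is $O(\lambda^M)$ up to logarithms. This is the order obtained in [3], with $D+4M+2$ taking the place of the Lipschitz constant.

## 6. Two-Point Targets and Sharpness

Let $\mu_r=\frac12(\delta_{re_1}+\delta_{-re_1})$. The score acts coordinatewise and is linear in all coordinates but the first. It therefore suffices to prove the lower bounds for $d=1$, where
$$
h_ns_n(z)=\lambda\big(r\tanh(rz/v_n)-z\big).
$$
Consider a step with $v_n=1$. Put $\beta^2=\lambda r^2$ and $\kappa=\beta^2-\lambda$, and suppose $\lambda\le\kappa\le1$. In the variables $x=rX_{n+1}$, $a=rA_n$, and $y_m=rZ^{(m)}$, the step reads
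$$
a=x+\beta\xi,\qquad y_0=a+f_+(x),\qquad y_{m+1}=a+f(y_m), \tag{16}
$$
where
$$
f(y)=\beta^2\tanh y-\lambda y,\qquad f_+(x)=\frac{\beta^2\tanh(x/(1+\lambda))-\lambda x}{1+\lambda}.
$$
Both functions vanish at zero and are $\kappa$-Lipschitz. The map $T(y)=y-f(y)$ is strictly increasing, and the unique implicit solution satisfies $T(y^I)=a$.

### 6.1. The Factorial Regime

**Proposition 1** (Lower bound before saturation). *Let $\kappa_0,\varepsilon\in(0,1)$. There are $c>0$ and $M_0$, depending only on $\kappa_0$ and $\varepsilon$, with the following property. If $M\ge M_0$ and $2\lambda M\le\kappa_0$, then some two-point law satisfies*
$$
\Gamma_M(\mu)\ge c\lambda^2\big[(1-\varepsilon)\,2\lambda M/e\big]^M .
$$

**Proof.** Rescale so that $v_{N-1}=1$, and take $r^2=2M+1$, so that $\kappa=2\lambda M$. We use only the first step, where $(x,a)$ has the same law in both chains. For large $M$ we have $\beta\le1$. Define the residual $R=y_M-y_{M+1}$. Then $T(y_M)=a+R$, and the mean value theorem gives
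$$
R=(y_0-y_1)\prod_{m=0}^{M-1}f'(\zeta_m),\qquad \zeta_m\text{ between }y_m\text{ and }y_{m+1}. \tag{17}
$$

Let $x\in[\beta/2,\beta]$. Since $\tanh t\ge3t/4$ on $[0,1]$ and $\lambda=\kappa/(2M)$, we have $f_+(x)\ge\kappa\beta/4$ for large $M$. Fix $0<\delta\le(1-\kappa_0)/8$. If $|a|\le\delta\beta$, then
$$
y_0-y_1\ge(1-\kappa)f_+(x)-\kappa|a|\ge\delta\kappa\beta,\qquad |y_m|\le\frac\delta{1-\kappa_0}+\kappa_0^{m+1}.
$$
Moreover, $f'(y)\ge\kappa\big(\operatorname{sech}^2y-1/(2M)\big)$. Choose $\delta$ small and then $M_0$ large, in terms of $\kappa_0$ and $\varepsilon$. Every factor $f'(\zeta_m)$ is then at least $c\kappa$, and all but a bounded number are at least $(1-\varepsilon)\kappa$. Consequently,
$$
R\ge c\kappa\beta\,[(1-\varepsilon)\kappa]^M\qquad\text{for }|a|\le\delta\beta. \tag{18}
$$
For every $a$, after increasing $M_0$ if necessary, (17) also gives
$$
|R|\le\kappa_0^M(2\beta+|a|)\le\tfrac14\max\{|a|,\delta\beta\}. \tag{19}
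$$

Let $\Pi$ be the projection onto $[-\delta\beta/2,\delta\beta/2]$, and use the test function
$$
\chi(x,y)=\big(1-|4x/\beta-3|\big)_+\,\Pi(T(y)).
$$
It is bounded and Lipschitz with absolute constants, and it vanishes unless $x\in[\beta/2,\beta]$. The difference $\chi(x,y_M)-\chi(x,y^I)$ is zero when $|a|>\delta\beta$, by (19). It is nonnegative otherwise, by (18). It is at least $R/2$ on the event
$$
x\in[5\beta/8,7\beta/8],\qquad|a|\le\delta\beta/4 .
$$
The first condition restricts $X_N$ to an interval of length $\sqrt\lambda/4$ inside $(0,r)$, where $p_N\ge ce^{-r^2/2}$. Given the first condition, the second has probability at least $c$. Returning to the original variables costs a factor $O(r)$ in the Lipschitz constant of $\chi$. Therefore
$$
\Gamma_M\ge c\,r^{-1}\sqrt\lambda\,e^{-M}\kappa\beta\,[(1-\varepsilon)\kappa]^M .
$$
Since $\beta/r=\sqrt\lambda$ and $\kappa\ge\lambda$, the result follows. ∎

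### 6.2. Saturation of the Output Law

In this subsection, $\Lambda>1$ is fixed, $v_0=1$, and $N\to\infty$, so $\lambda=\Lambda^{1/N}-1\to0$. We take $\mu=\mu_r$ with $r^2=1+1/\lambda$. This law does not depend on $M$. For every $n\ge0$, the map $z\mapsto z-h_ns_n(z)$ is strictly increasing, so the implicit chain is unique.

**Lemma 4** (Reaching the midpoint). *Uniformly in $M\ge1$,*
$$
\mathbb P\big(|rX_1^M|\le3\big)\ge e^{-(1+o(1))/(2\lambda)} .
$$

**Proof.** Fix $0<\eta<1/4$. Constants may depend on $\eta$ and $\Lambda$, but not on $M$. We drop the superscript $M$. If $|X_{n+1}|\le1$ and $|A_n|\le1$, induction on $m$ gives
$$
|Z^{(m)}-A_n|\le\lambda(r+2)=O(\sqrt\lambda)\qquad\text{for all }m. \tag{20}
$$

For $2\le n<N$, put $t_n=\lambda r/\sqrt{h_n}$ and $\xi_n'=\xi_n+t_n$. Let $\mathbb P'$ make these $\xi_n'$ independent standard Gaussians, leaving $X_N$ and the other noises unchanged. Since $\lambda/v_n=1/v_{n-1}-1/v_n$,
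$$
\frac{d\mathbb P}{d\mathbb P'}=\exp\Big(\sum t_n\xi_n'-\frac12\sum t_n^2\Big),\qquad\sum t_n^2\le r^2(1-1/\Lambda).
$$
Set $W_n=\sum_{j=n}^{N-1}(1-\lambda)^{j-n}\sqrt{h_j}\,\xi_j'$, and consider the event
$$
\Omega=\Big\{\max_n|W_n|\le\frac\eta{4\Lambda},\quad\max_n\sqrt{h_n}|\xi_n'|\le\lambda^{1/3},\quad\sum t_n\xi_n'\ge-\lambda^{-3/4}\Big\}.
$$
Under $\mathbb P'$, the variables $(1-\lambda)^nW_n$ are the values of a Brownian motion at times at most $\Lambda$. Also, $(1-\lambda)^N\ge1/(2\Lambda)$ for large $N$. The first condition in $\Omega$ thus has probability bounded below. The other two have probability tending to one. Hence $\mathbb P'(\Omega)\ge c$.

On $\Omega\cap\{X_N\in[\eta,2\eta]\}$, we claim that $X_n\in[\eta/(8\Lambda),3\eta]$ for $2\le n\le N$. Suppose this holds at all indices above $n$. We have $A_n=X_{n+1}-\lambda r+\sqrt{h_n}\xi_n'$, so (20) places all iterates within $O(\lambda^{1/3})$ of $X_{n+1}$. Therefore $\tanh(rZ^{(M-1)}/v_n)=1-O(e^{-cr})$, and
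$$
X_n=(1-\lambda)X_{n+1}+\sqrt{h_n}\,\xi_n'+O(\lambda^{4/3}).
$$
Iteration gives $X_n=(1-\lambda)^{N-n}X_N+W_n+O(\lambda^{1/3})$, which closes the induction for large $N$.

The event $\{X_N\in[\eta,2\eta]\}$ is independent of $\Omega$ and has probability at least $ce^{-r^2/(2\Lambda)}$. Changing measure back gives
$$
\mathbb P(0\le X_2\le3\eta)\ge c\exp\big(-r^2/2-\lambda^{-3/4}\big).
$$
Given such an $X_2$, the event $|A_1|\le1/r$ has probability at least $ce^{-8\eta^2/\lambda}$. On this event, (20) gives $|rX_1|\le1+\lambda r(r+2)\le3$ for large $N$. Let $N\to\infty$ and then $\eta\to0$. ∎

**Proposition 2** (Lower bound for the output). *For fixed $\Lambda$ and $r^2=1+1/\lambda$, with $v_0=1$,*
$$
\Gamma_M^0(\mu_r)\ge M^{-2}e^{-(1+o(1))/(2\lambda)}\qquad\text{as }N\to\infty,
$$
*uniformly in $M\ge1$.*

**Proof.** Use (16) at the last step, where $\kappa=1$ and $\beta^2=1+\lambda$. Fix $\varepsilon>0$, and put
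$$
\pi_-=e^{-(1/2+\varepsilon)/\lambda},\qquad\pi_+=e^{-(1/2-\varepsilon)/\lambda}.
$$
We test the two outputs against $\chi(y)=(\delta-|y|)_+$, where $0<\delta\le1$. The constants $c,C$ below are absolute.

*The corrected chain.* If $|x|\le3$ and $|a|\le3$, induction gives $|y_m-a|\le2$ for all $m$. Thus, for each $|x|\le3$, the map $a\mapsto y_M$ has a zero in $(-3,3)$. This map is $(M+1)$-Lipschitz, and the conditional density of $a$ is bounded below on $[-4,4]$. Hence $\mathbb P(|y_M|\le\delta/2\mid x)\ge c\delta/M$. For large $N$, Lemma 4 gives
$$
\mathbb E\chi(y_M)\ge c\pi_-\delta^2/M. \tag{21}
$$

*The implicit chain.* Here $T(y)=(1+\lambda)(y-\tanh y)$, so $|y^I|\le\delta$ implies $|a|\le\delta^3$. The density $\rho$ of $a$ is a mixture of Gaussians of variance $\beta^2\ge1$. It follows that
$$
\rho(t+u)+\rho(t-u)\ge2e^{-1/2}\rho(t),\qquad0\le u\le1.
$$
Integrating in $u$ gives $\rho(t)\le\mathbb P(|a|\le2)$ for $|t|\le1$. If $|a|\le2$, both atoms are at distance at least $r-2/r$ from $A_0$. Hence $k_0(A_0)\ge r^2-4>1/\lambda-4$. Theorem 2, with $d=1$ and $D=O(\log N)$, bounds the probability of this event by $\pi_+$ for large $N$. Thus
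$$
\mathbb E\chi(y^I)\le C\pi_+\delta^4. \tag{22}
$$

Choose $\delta^2=c\pi_-/(2C\pi_+M)$, which is at most one for large $N$. By (21) and (22), the two expectations differ by at least
$$
\frac{c^2\pi_-^2}{4C\pi_+M^2}=\frac{c^2}{4C}\,M^{-2}e^{-(1/2+3\varepsilon)/\lambda}.
$$
In the original variable, $\chi$ is $r$-Lipschitz with values in $[0,1]$. Divide by $r$ and let $\varepsilon\to0$. ∎

### 6.3. The Worst-Case Rate

**Theorem 4** (Factorial decay and saturation). *Under Assumption 1, fix $\Lambda>1$ and let $N\to\infty$, with $\lambda=\Lambda^{1/N}-1$. Allow $d$ and $M$ to depend on $N$, and put $J=\min\{M,1/(2\lambda)\}$. If $d\log N=o(J)$ and $\log M=o(N)$, then*
$$
\sup_\mu\Gamma_M(\mu)=\Big[(2+o(1))\frac{\lambda J}e\Big]^J. \tag{23}
$$
*If in addition $M\ge1/(2\lambda)$, then both $\sup_\mu\Gamma_M(\mu)$ and $\sup_\mu\Gamma^0_M(\mu)$ are of the form $e^{-(1+o(1))/(2\lambda)}$. The same statements hold when the suprema are restricted to two-point laws.*

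**Proof.** Since $D=O(d\log N)=o(J)$, the upper bound follows from (11) with $j=\lfloor J\rfloor$ and Stirling's formula.

For the lower bound, it suffices to treat subsequences along which $2\lambda J$ converges. If the limit is less than one, then eventually $J=M$. Proposition 1 applies for every $\varepsilon>0$, and its prefactor is $e^{-o(J)}$. If the limit is one, the right-hand side of (23) is $e^{-(1+o(1))/(2\lambda)}$. Proposition 2 gives this lower bound, because $M^{-2}=e^{-o(1/\lambda)}$. Since Proposition 2 concerns $\Gamma_M^0\le\Gamma_M$, it also proves the assertion about output laws. ∎

## 7. Discussion and Scope

In terms of the noise levels $\sigma_{\max}=\sqrt{v_N}$ and $\sigma_{\min}=\sqrt{v_0}$, the saturation index is
$$
\frac1{2\lambda}\sim\frac N{4\log(\sigma_{\max}/\sigma_{\min})}.
$$
It depends only on the schedule. Under the hypotheses of Theorem 4, any fixed smaller fraction of this number gives a strictly worse exponent for the trajectory gap. No larger subexponential number improves the exponent. Saturation is a statement about this exponent, and the gap may still decrease slowly with $M$. It does not come from ambiguity in the implicit equation, since all solutions in Proposition 2 are unique.

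The results have three limitations. First, they concern exact scores, exact initialization, geometric grids, and truncated Wasserstein distances. They therefore do not contain the $W_2$ estimate of [3] for learned Lipschitz drifts, and they do not address time-discretization error. Second, below saturation the matching lower bound is proved for trajectory laws. Whether the output marginal alone attains the same factorial rate remains open. Third, we do not claim that the dependence of $D$ on the dimension is optimal.

## 8. Conclusions

For exact-score sampling under Assumption 1, the error of finitely many fixed point corrections can be bounded without any hypothesis on the data. The bound rests on a weighted energy inequality that holds up to the limit of local contraction. In the regime of Theorem 4, the worst-case trajectory gap follows $M!(2\lambda)^M$ on the exponential scale until this sequence reaches its least term, and then stays at that level. Two-point laws attain the rate.
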